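\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\tX}{\widetilde X}
\newcommand{\bC}{\mathbf C}
\newcommand{\hC}{\widehat{\mathbf C}}
\newcommand{\eps}{\epsilon}
\newcommand{\T}{\top}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\title{Sparse Kronecker Product Decomposition under Restricted Isometry Alone:
Minimax Estimation and Exact Region Detection}
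\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how accurately a sparse Kronecker product decomposition (SKPD) can be estimated, and how weak a signal region can be detected, when the design is only known to be a restricted isometry. Suppose the coefficient image has $R$ Kronecker terms and $p$ blocks of $d$ pixels, at most $s$ of which are active. Wu and Feng (2022) state a squared estimation error of order $R(\log n+sd\log p)/n$. Under an additional coherence condition, they detect blocks whose squared intensity is of order $(\log n+d\log p)/n$. We give a geometrically convergent path following algorithm that reduces these two quantities to $\{R(s+d)+s\log(ep/s)\}/n$ and $(R+\log p)/n$. The first is the minimax rate, and the second is optimal for $R\lesssim\log p$. The results hold for any fixed design with isometry constant $\delta<1$ and for sub-Gaussian noise. They involve neither a coherence condition nor the condition number. For every $R$, a convex program supplies the initialization when $\delta_{2R}<1/\sqrt2$ and the signal is above the noise level of low-rank regression. The algorithm adds imaginary noise to the responses in order to cancel the bias of least squares. An example shows that region detection can fail without this step.
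\end{abstract}

\section{Introduction}

The aim of this paper is to find the optimal guarantees for estimation and signal region detection in scalar-on-image regression under the SKPD model of Wu and Feng (2022). In this model the coefficient image is a sum of $R$ Kronecker products. Each product pairs a sparse location indicator, which has one entry for each of $p$ blocks, with a dictionary, which has one entry for each of the $d$ pixels in a block. Wu and Feng analyze alternating minimization under a restricted isometry property (RIP). Treating the signal and noise levels as constants, they state the estimation error and the detection threshold
\begin{equation}\label{old}
\sqrt{\frac{R(\log n+sd\log p)}{n}}\qquad\text{and}\qquad\sqrt{\frac{\log n+d\log p}{n}}.
\end{equation}
Detection requires a further coherence condition, and initialization is left open for $R>1$. The block size enters both expressions multiplicatively, and it need not be small: $d=512$ in their brain imaging study.

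After a rearrangement of the pixels, SKPD is a regression with a row-sparse and low-rank coefficient matrix. The closest earlier method is the sparse power factorization of Lee, Wu and Bresler (2018). Its error is bounded by a multiple of the Euclidean norm of the noise, and its requirements for $R>1$ involve the condition number. Yu, Gupta and Kolar (2020) prove linear convergence of a thresholded gradient method and obtain nearly minimax rates in multi-task regression. Eisenmann et al.\ (2023) study Riemannian thresholding. Optimal or nearly optimal rates are also known for special designs, including denoising (Yang, Ma and Buja, 2016), reduced-rank regression (Ma, Ma and Sun, 2020) and nested measurements (Bahmani and Romberg, 2016). To our knowledge, no earlier result gives exact support recovery at the optimal threshold, or entrywise errors at the parametric rate, for a general fixed design under RIP alone.

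The obstacle to such results is bias. The model is nonlinear, so the second-order part of the least squares error has a nonzero mean that grows with the dimension. A design can satisfy RIP with an arbitrarily small constant and still direct this mean into one inactive block. Bias reduction for smooth functionals of a Gaussian mean has been studied by Koltchinskii and Zhilova (2021) and by Zhou and Li (2019). We use an older device from the measurement error literature, the addition of imaginary noise (Stefanski, 1989; Stefanski and Cook, 1995). Woolsey and Huang (2025) discuss versions of it for non-Gaussian errors. Our main technical result is that matching two moments is enough in high dimensions. Linear functionals of the complex least squares error are then sub-Gaussian about zero at scale $n^{-1/2}$, for any sub-Gaussian noise law.

With this tool we replace (\ref{old}) by
\begin{equation}\label{new}
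\sqrt{\frac{R(s+d)+s\log(ep/s)}{n}}\qquad\text{and}\qquad\sqrt{\frac{R+\log p}{n}}.
\end{equation}
The product $sd$ becomes a sum, and $d$ leaves the detection threshold. Above that threshold, every pixel is estimated with error $O(\sqrt{\log(pd)/n})$. The constants depend only on the isometry constant and on the sub-Gaussian constant of the noise. Two other ingredients are borrowed. Geometrically decreasing thresholds, followed by a phase of contraction towards an oracle, were analyzed for sparse linear regression by Ndaoud (2020). Scaling the gradient to remove the condition number follows Tong, Ma and Chi (2021).

Section \ref{sec:model} describes the model and the algorithm. Section \ref{sec:theory} states the results on estimation, initialization, region detection and optimality. All proofs are in the appendix.

\medskip\noindent{\bf Notations:}
We write $\iota=\sqrt{-1}$. For complex vectors or matrices, $\ip{Z}{W}$ is the sum of the entrywise products and $Z^\T$ is the transpose, both \emph{without conjugation}. The Euclidean, Frobenius and operator norms $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{op}$ have their usual meanings, and $\|\cdot\|_{\max}$ is the largest modulus of an entry. The $j$-th row of $Z$ is $Z_j$, and the support of a matrix is its set of nonzero rows. Standard basis vectors are denoted by $e_j$. The letters $c,C$ denote positive constants that depend only on the numbers $\delta$ and $K$ introduced below. Their values may change between occurrences.

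\section{The Multi-term SKPD}\label{sec:model}

\subsection{The matrix and tensor image models}

We observe fixed images $\mathbf X_i$ and responses
\begin{equation}\label{model}
y_i=\ip{\mathbf X_i}{\bC}+\eps_i,\qquad \bC=\sum_{r=1}^R\mathbf A_r\otimes\mathbf B_r,\qquad i=1,\dots,n.
\end{equation}
The arrays may be matrices or tensors of any order. Each $\mathbf A_r$ has $p$ entries and each $\mathbf B_r$ has $d$ entries. The errors are independent, with mean zero, common variance $\sigma^2>0$, and $\E\exp\{\eps_i^2/(K\sigma)^2\}\le2$.

Let $\mathcal R$ list the vectorized blocks of an image as the rows of a $p\times d$ matrix (Van Loan and Pitsianis, 1993). Put $\tX_i=\mathcal R(\mathbf X_i)$ and
\[
M=\mathcal R(\bC)=\sum_{r=1}^R\vect(\mathbf A_r)\vect(\mathbf B_r)^\T ,
\]
so that $y_i=\ip{\tX_i}{M}+\eps_i$. We take $R$ to be the rank of $M$, and write $\lambda$ for the $R$-th singular value of $M$. The \emph{signal region} $S$ is the support of $M$, and $\|M_j\|$ is the intensity of block $j$. We assume $|S|\le s\le p$. Wu and Feng count the nonzero entries of all the $\mathbf A_r$, which gives a number at least $|S|$, so their model is covered.

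\subsection{A path following algorithm with imaginary noise}

Let $\mathcal H_\tau$ set to zero the rows of a matrix that have norm at most $\tau$.

\begin{algo}\label{alg}
The input is a sequence of thresholds $\tau^{(t)}$ and a real rank-$R$ matrix with singular value decomposition $M^{(0)}=U_0\Lambda_0V_0^\T$. Draw uniform signs $\xi_1,\dots,\xi_n$, independently of each other and of the data. Set $A^{(0)}=U_0\Lambda_0$, $B^{(0)}=V_0$ and $\sigma_0=0$. For $t=0,1,\dots$, compute
\begin{align*}
\varrho_i&=y_i+\iota\sigma_t\xi_i-\ip{\tX_i}{A^{(t)}B^{(t)\T}},\qquad G=\frac1n\sum_{i=1}^n\varrho_i\tX_i,\\
A^{(t+1)}&=\mathcal H_{\tau^{(t)}}\big(A^{(t)}+GB^{(t)}\big),\\
B^{(t+1)}&=B^{(t)}+(I-V_0V_0^\T)G^\T A^{(t)}\Lambda_0^{-2},\\
\sigma_{t+1}&=\Big(\sigma_t^2+\frac1n\re\sum_{i=1}^n\varrho_i^2\Big)_+^{1/2}.
\end{align*}
The output at step $t$ is $\hC^{(t)}=\mathcal R^{-1}\big(\re\,A^{(t)}B^{(t)\T}\big)$, together with the support $S_t$ of $A^{(t)}$.
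\end{algo}

The last update uses $\varrho_i^2$ rather than $|\varrho_i|^2$. It drives $\sigma_t$ towards $\sigma$, the level at which the total noise satisfies $\E(\eps_i+\iota\sigma\xi_i)^2=0$. One iteration costs $O((n+R)pd)$ arithmetic operations.

\section{Theoretical Results}\label{sec:theory}

Fix a number $\ell\ge\log(ep/s)$ and define
\[
N=Rd+s(R+\ell),\qquad k=\Big\lceil\frac{N}{R+\ell}\Big\rceil,\qquad \nu=\sigma\sqrt{\frac Nn}.
\]

\subsection{Estimation consistency}

\begin{condition}[Restricted isometry]\label{c:rip}
Let $0\le\delta<1$, $D=\lceil8/(1-\delta)\rceil$ and $\bar k=2(D^2+1)k$. Every real $p\times d$ matrix $Z$ of rank at most $2R$ with at most $\bar k$ nonzero rows satisfies
\begin{equation}\label{rip}
(1-\delta)\|Z\|_F^2\le\frac1n\sum_{i=1}^n\ip{\tX_i}{Z}^2\le(1+\delta)\|Z\|_F^2 .
\end{equation}
\end{condition}

Wu and Feng assume (\ref{rip}) for all matrices of rank at most $2R$. This $2R$-RIP implies Condition \ref{c:rip} and forces $n\ge R\max(p,d)$, whereas Condition \ref{c:rip} allows $n\ll p$.

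\begin{condition}[Initialization and tuning]\label{c:init}
The matrix $M^{(0)}$ has rank $R$ and at most $s$ nonzero rows, and $\|M^{(0)}-M\|_F\le\mu_0$. The thresholds are
\[
\tau^{(t)}=\max\Big\{\frac{\gamma^t\mu_0}{\sqrt k},\ \tau\Big\},\qquad \gamma=\frac{3+\delta}4,\qquad \tau=\omega\sigma\sqrt{\frac{R+\ell}{n}}.
\]
For a sufficiently large constant $C_1=C_1(\delta,K)$,
\[
\omega\ge C_1,\qquad n\ge\omega^2N,\qquad \lambda\ge C_1(\mu_0+\omega\nu).
\]
\end{condition}

\begin{thm}[Non-asymptotic]\label{th:est}
Under model (\ref{model}) and Conditions \ref{c:rip} and \ref{c:init}, with probability at least $1-e^{-N}$,
\[
\|\hC^{(t)}-\bC\|_F\le 2D\big(\gamma^t\mu_0+\sqrt2\,\omega\nu\big)\qquad\text{for all }t\ge0 .
\]
The event on which this holds does not depend on $M^{(0)}$ or $\mu_0$, so both may be computed from the same data.
\end{thm}

\begin{remark}
Only the product $\omega\sigma$ enters the algorithm, so it suffices to know $\sigma$ up to a constant factor. The last inequality in Condition \ref{c:init} asks that the initial error and the final error both be a small fraction of $\lambda$. The largest singular value of $M$ plays no role.
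\end{remark}

\begin{remark}
The contraction condition $\kappa_2\in(0,1)$ of Wu and Feng (2022) requires $\widetilde\theta\sqrt s$ to be small, where $\widetilde\theta^2=\max_j\max_{\|b\|=1}n^{-1}\sum_i\ip{\tX_i}{e_jb^\T}^2$. However, (\ref{rip}) gives $\widetilde\theta^2\ge1-\delta$, and their condition $\kappa_1<1$ gives $\delta<1/2$. Hence $\kappa_2\ge6(1-\delta)\sqrt{1-\delta^2}>2$ whenever $\kappa_2$ is positive. As stated in that version, the two conditions cannot hold together. Theorem \ref{th:est} needs no assumption of this kind.
\end{remark}

Taking $\ell=\log(ep/s)$ and $\omega=C_1$ gives the first rate in (\ref{new}).

\begin{cor}[Minimax rate]\label{cor}
With these choices, under the assumptions of Theorem \ref{th:est} and with probability at least $1-e^{-N}$, every $t\ge C\log(2+\mu_0/\nu)$ satisfies
\[
\|\hC^{(t)}-\bC\|_F\le C\sigma\sqrt{\frac{R(s+d)+s\log(ep/s)}n}.
\]
\end{cor}

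Known estimators provide the initialization for every $R$. Given a preliminary estimate $\check M$, form $M^{(0)}$ by keeping its $s$ largest rows and then taking the best rank-$R$ approximation.

\begin{thm}[Initialization]\label{th:init}
The bound $\|M^{(0)}-M\|_F\le\mu_0$ holds in each of the following cases.
\begin{enumerate}
\item[(a)] The $2R$-RIP holds with $\delta<1/\sqrt2$, and $\check M$ minimizes the nuclear norm of $Z$ subject to $\|n^{-1}\sum_i(y_i-\ip{\tX_i}{Z})\tX_i\|_{op}\le\eta$, where $\eta\ge C\sigma\sqrt{(p+d)/n}$. Here $\mu_0=16\sqrt R\,\eta/(1-\sqrt2\delta)$, with probability at least $1-e^{-(p+d)}$.
\item[(b)] Inequality (\ref{rip}) holds with $\delta=1/4$ for all matrices with at most $3s$ nonzero rows, and $\check M$ is obtained from zero by at least $\log_2(2+\sqrt n\|M\|_F/\sigma)$ steps of row-wise iterative hard thresholding. Here $\mu_0=C\sigma\sqrt{s(d+\log p)/n}$, with probability at least $1-e^{-d}/p$.
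\item[(c)] Condition \ref{c:rip} holds, and $\check M$ is the least squares estimator over matrices of rank at most $R$ with at most $s$ nonzero rows. Here $\mu_0=C\nu$, on the event of Theorem \ref{th:est}.
\end{enumerate}
\end{thm}

Cases (a) and (b) run in polynomial time. In particular, suppose that the $2R$-RIP holds with $\delta<1/\sqrt2$, that $n\ge CN$, and that $\lambda\ge C\sigma\sqrt{R(p+d)/n}$. Then the rate of Corollary \ref{cor} is attained in polynomial time with no assumption on a starting point. For comparison, the initialization theorem of Wu and Feng covers $R=1$ and $\delta<0.1$. Case (c) needs only $\lambda\ge C\nu$, but we do not claim that it can be computed efficiently.

\subsection{Region detection consistency}

With a different choice of $\ell$, the same algorithm finds the signal region exactly and attains sharper error bounds.

\begin{thm}[Region detection and pixelwise accuracy]\label{th:region}
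Let $0<\alpha<1$ and $\ell=\log(ep/\alpha)$. Suppose that model (\ref{model}) and Conditions \ref{c:rip} and \ref{c:init} hold, and that
\begin{equation}\label{betamin}
\min_{j\in S}\|M_j\|\ge C_1\omega\sigma\sqrt{\frac{R+\log(ep/\alpha)}n}.
\end{equation}
There is an event of probability at least $1-\alpha$, not depending on $M^{(0)}$ or $\mu_0$, on which every $t\ge C\log(n+\mu_0/\nu)$ satisfies $S_t=S$ and
\[
\|\hC^{(t)}-\bC\|_{\max}\le C\sigma\sqrt{\frac{\log(epd/\alpha)}n},\qquad
\|\hC^{(t)}-\bC\|_F\le C\sigma\sqrt{\frac{R(s+d)+\log(ep/\alpha)}n}.
\]
If $R=1$, then also $\sgn(\re A^{(t)})=\pm\sgn(\vect\mathbf A_1)$, with one global sign.
\end{thm}

For $R>1$ the individual $\mathbf A_r$ are not identifiable in general, so we state the conclusion in terms of $S$ and $\bC$. In the normalization of Wu and Feng the vectors $\vect(\mathbf A_r)$ are orthonormal. Then $\|M_j\|\ge\lambda\max_r|\vect(\mathbf A_r)_j|$, so (\ref{betamin}) follows from a lower bound on the nonzero entries of the location indicators.

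\subsection{Optimality}

The next bounds hold for each design that satisfies Condition \ref{c:rip}, and for arbitrarily large $\lambda$. Let $\mathcal M$ be the set of real rank-$R$ matrices with at most $s$ nonzero rows and $R$-th singular value at least $\lambda$.

\begin{thm}[Lower bounds]\label{th:lower}
Suppose Condition \ref{c:rip} holds, the noise is Gaussian, and $2R\le\min(s,d)$.
\begin{enumerate}
\item[(a)] Every estimator satisfies $\sup_{M\in\mathcal M}\E\|\widehat M-M\|_F^2\ge c\sigma^2\{R(s+d)+s\log(ep/s)\}/n$.
\item[(b)] Suppose $p-R\ge16$ and $\beta:=\sigma\sqrt{\log(p-R)/(8n)}\le\lambda$. For every estimator $\widehat S$ there is $M\in\mathcal M$ with $\min_{j\in S}\|M_j\|\ge\beta$ and $\PP(\widehat S\ne S)\ge1/2$.
\end{enumerate}
\end{thm}

Thus Corollary \ref{cor} is rate optimal over $\mathcal M$, and the threshold (\ref{betamin}) is rate optimal when $R\lesssim\log p$. We do not determine the best threshold for larger $R$. The last theorem shows that the imaginary noise cannot be removed from Algorithm \ref{alg}.

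\begin{thm}[Failure of the real iteration]\label{th:fail}
For every $0<\delta<1$ there is a sequence of one-term models with Gaussian noise, indexed by $d\to\infty$, with the following properties when $M^{(0)}=M$. The $2$-RIP holds with constant $\delta$, and for large $d$ the assumptions of Theorem \ref{th:region} hold with $\alpha=1/p$. Nevertheless, with probability tending to one, there is no threshold at which the updates of $(A,B)$ with $\sigma_t\equiv0$ have a fixed point with support $S$, $V_0^\T B=1$ and $\|AB^\T-M\|_F\le c\lambda$.
\end{thm}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bahmani, S. and Romberg, J. (2016). Near-optimal estimation of simultaneously sparse and low-rank matrices from nested linear measurements. \emph{Information and Inference}. arXiv:1506.08159.

Blumensath, T. and Davies, M. E. (2009). Iterative hard thresholding for compressed sensing. \emph{Applied and Computational Harmonic Analysis} 27.

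Cai, T. T. and Zhang, A. (2014). Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. \emph{IEEE Transactions on Information Theory}. arXiv:1306.1154.

Cand\`es, E. J. and Plan, Y. (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. \emph{IEEE Transactions on Information Theory} 57.

Chen, H.-B., Chewi, S. and Niles-Weed, J. (2021). Dimension-free log-Sobolev inequalities for mixture distributions. \emph{Journal of Functional Analysis}. arXiv:2102.11476.

Eisenmann, H., Krahmer, F., Pfeffer, M. and Uschmajew, A. (2023). Riemannian thresholding methods for row-sparse and low-rank matrix recovery. \emph{Numerical Algorithms}. arXiv:2103.02356.

Koltchinskii, V. and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 57.

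Lee, K., Wu, Y. and Bresler, Y. (2018). Near-optimal compressed sensing of a class of sparse low-rank matrices via sparse power factorization. \emph{IEEE Transactions on Information Theory}. arXiv:1312.0525.

Ma, Z., Ma, Z. and Sun, T. (2020). Adaptive estimation in two-way sparse reduced-rank regression. \emph{Statistica Sinica}. arXiv:1403.1922.

Ndaoud, M. (2020). Scaled minimax optimality in high-dimensional linear regression: a non-convex algorithmic regularization approach. arXiv preprint.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Communications in Statistics, Theory and Methods} 18.

Stefanski, L. A. and Cook, J. R. (1995). Simulation-extrapolation: the measurement error jackknife. \emph{Journal of the American Statistical Association} 90.

Tong, T., Ma, C. and Chi, Y. (2021). Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent. \emph{Journal of Machine Learning Research} 22.

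Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Van Loan, C. F. and Pitsianis, N. (1993). Approximation with Kronecker products. In \emph{Linear Algebra for Large Scale and Real-Time Applications}. Kluwer.

Woolsey, N. and Huang, X. (2025). Debiased inference in error-in-variable problems with non-Gaussian measurement error. arXiv:2505.02754.

Wu, S. and Feng, L. (2022). Sparse Kronecker product decomposition: a general framework of signal region detection in image regression. arXiv:2210.09128.

Yang, D., Ma, Z. and Buja, A. (2016). Rate optimal denoising of simultaneously sparse and low rank matrices. \emph{Journal of Machine Learning Research} 17.

Yu, M., Gupta, V. and Kolar, M. (2020). Recovery of simultaneous low rank and two-way sparse coefficient matrices, a nonconvex approach. \emph{Electronic Journal of Statistics}. arXiv:1802.06967.

Zhou, F. and Li, P. (2019). A Fourier analytical approach to estimation of smooth functions in Gaussian shift model. arXiv:1911.02010.
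\par}

\appendix
\section{Proofs}

We first fix notation, then prove Theorems \ref{th:est} to \ref{th:fail}, and end with three lemmas that do not rely on the theorems. Generic constants never depend on $C_1$ or $\omega$, and $C_1$ is chosen last.

\paragraph{Scaling.}
Multiply $M$, $M^{(0)}$, $A^{(t)}$, $\mu_0$ and the thresholds by $\sqrt n/\sigma$, and divide $y$, $\eps$ and $\sigma_t$ by $\sigma$. Let $\cX Z=n^{-1/2}(\ip{\tX_i}{Z})_{i\le n}$. Then $y=\cX M+\eps$, the noise has unit variance, and $\tau=\omega\sqrt{R+\ell}$. The $R$-th singular value of $M=U\Lambda V^\T$ becomes
\[
L=\sqrt n\lambda/\sigma\ge C_1(\mu_0+\omega\sqrt N).
\]

\paragraph{A seminorm for the noise.}
Let $\mathcal K$ be the set of real matrices of rank at most $R$ with at most $k$ nonzero rows and unit Frobenius norm. For $z\in\CC^n$ define
\[
|z|_*=\sup_{Z\in\mathcal K}|\ip{z}{\cX Z}|\le\sqrt2\,\|z\|.
\]
Let $Z$ be a complex matrix of rank at most $2R$ with at most $\bar k$ nonzero rows. Its real and imaginary parts have rank at most $4R$. Splitting the rows into groups, and then splitting singular value decompositions, writes each part as a sum of at most $4\bar k/k$ pairwise orthogonal multiples of elements of $\mathcal K$. Therefore
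\begin{equation}\label{basic}
\|\cX Z\|\le C\|Z\|_F,\qquad |\ip z{\cX Z}|\le C|z|_*\|Z\|_F .
\end{equation}

Put $k'=\min(k,p)\ge s$. For each set of $k'$ rows, the corresponding part of $\mathcal K$ has a $1/4$-net of size at most $36^{R(k'+d+1)}$ (Cand\`es and Plan, 2011, Lemma 3.1). There are at most $e^{k\ell}$ such sets and $k(R+\ell)\le2N$, so the nets contain at most $e^{CN}$ points in total. The difference between a matrix and its net point has rank at most $2R$. Hence $(1-\sqrt2/4)|z|_*$ is at most the maximum of $|\ip{z}{\cX Z}|$ over the nets. If $v$ has independent centered coordinates whose sub-Gaussian norms are bounded in terms of $K$, a union bound now gives
\begin{equation}\label{mom}
(\E|v|_*^q)^{1/q}\le C_K\sqrt{N+q},\qquad q\ge1 .
\end{equation}
Here and below $C_K$ depends only on $K$. Put $r=C_0\sqrt N$, where $C_0=C_0(K)$ is large compared with the constants $C_K$. By (\ref{mom}), Bernstein's inequality and $n\ge C_1^2N$, the event
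\[
\cE=\{|\eps|_*\le r/4,\ |\xi|_*\le r/4,\ \|\eps\|^2\le2n\}
\]
has probability at least $1-e^{-N}$. We write $w=\eps+\iota\xi$. Its coordinates are independent and satisfy $\E w_i=\E w_i^2=0$.

\paragraph{Coordinates.}
Let $M_0=U_0\Lambda_0V_0^\T$ be either $M^{(0)}$ or $M$, and let $S_0$ be its support. Set
\[
\Theta=\{\theta=(P,Q)\in\CC^{p\times R}\times\CC^{d\times R}:V_0^\T Q=0\},\qquad \|\theta\|^2=\|P\|_F^2+\|Q\|_F^2 .
\]
Let $\Theta_J$ be the subspace on which $P$ is supported in $J$, and let $\pi_J$ be the projection onto it. The \emph{coordinates centered at $M_0$} are
\begin{gather*}
A(\theta)=U_0\Lambda_0+P,\qquad B(\theta)=V_0+Q\Lambda_0^{-1},\\
\Phi(\theta)=A(\theta)B(\theta)^\T=M_0+T\theta+P\Lambda_0^{-1}Q^\T,\qquad T\theta=PV_0^\T+U_0Q^\T .
\end{gather*}
The map $T$ is the complexification of a real isometry. Put $\Delta(\theta)=\Phi(\theta)-M$ and $G=G(\theta,z)=\cX^*(z-\cX\Delta(\theta))$, and define
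\[
\Psi(\theta,z)=-\big(GB(\theta),\ (I-V_0V_0^\T)G^\T A(\theta)\Lambda_0^{-1}\big).
\]
This is the holomorphic gradient of half the residual sum of squares:
\begin{equation}\label{grad}
\ip{\Psi(\theta,z)}{h}=-\ip{z-\cX\Delta(\theta)}{\cX\Phi'(\theta)h},\qquad h\in\Theta .
\end{equation}

In the coordinates centered at $M^{(0)}$, Algorithm \ref{alg} starts at $\theta_0=0$. With $z_t=\eps+\iota\sigma_t\xi$, it obtains $\theta_{t+1}$ from $\theta_t-\Psi(\theta_t,z_t)$ by thresholding the rows of $A(\cdot)$. Since $\re\ip{z_t}{z_t}=\|\eps\|^2-n\sigma_t^2$,
\begin{equation}\label{sig}
\sigma_{t+1}^2=\frac1n\big(\|\eps\|^2+\re\Gamma(\Delta(\theta_t),z_t)\big)_+,\qquad
\Gamma(Z,z):=\ip{\cX Z}{\cX Z}-2\ip z{\cX Z}.
\end{equation}
Finally, put $\rho=(1+\delta)/2$. The definition of $D$ gives $\rho D+2\le\gamma D$.

\bigskip\noindent{\bf Proof of Theorem \ref{th:est}.}
We work on $\cE$, in the coordinates centered at $M^{(0)}$. By Lemma \ref{lm:geo}(b), $M=\Phi(\theta^*)$ with $\|\theta^*\|\le2\mu_0$, and $A(\theta^*)=MV_0$ is supported in $S$. Also $\Psi(\theta^*,0)=0$. Let $E_t=\sqrt k\,\tau^{(t)}$. Then
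\[
\omega\sqrt N\le E_t\le\gamma^t\mu_0+\omega\sqrt{2N}\le\sqrt2L/C_1,\qquad E_{t+1}\ge\gamma E_t .
\]
We show by induction that
\begin{equation}\label{ind}
\|\theta_t-\theta^*\|\le DE_t,\qquad |S_t\setminus S|\le D^2k,\qquad N\sigma_t^2\le E_t^2/\omega .
\end{equation}
All three statements hold at $t=0$. Suppose they hold at $t$. Then $|z_t|_*\le(1+\sigma_t)r/4\le CE_t/\sqrt\omega$. For large $C_1$, the numbers $\|\theta_t\|$, $\|\theta^*\|$ and $|z_t|_*$ are small enough for Lemma \ref{lm:geo} to apply. Let $v=\theta_t-\Psi(\theta_t,z_t)-\theta^*$. For every $J\supseteq S\cup S_0\cup S_t$ with $|J|\le\bar k$, Lemma \ref{lm:geo}(c) gives
\begin{equation}\label{step}
\|\pi_Jv\|\le\rho DE_t+C|z_t|_*\le(\rho D+1)E_t .
\end{equation}

For $j\notin S$, the row to be thresholded is the $j$-th row of the $P$-component of $v$. If $D^2k$ such rows survived, we could include them in $J$ and obtain $\|\pi_Jv\|>D\sqrt k\,\tau^{(t)}=DE_t$. This contradicts (\ref{step}), so $|S_{t+1}\setminus S|\le D^2k$.

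Now take $J=S\cup S_0\cup S_t\cup S_{t+1}$. Thresholding cannot increase the error of a row outside $S$, and it moves a row in $S$ by at most $\tau^{(t)}$. Hence
\[
\|\theta_{t+1}-\theta^*\|\le\|\pi_Jv\|+\sqrt s\,\tau^{(t)}\le(\rho D+2)E_t\le DE_{t+1}.
\]
Lemma \ref{lm:geo}(a) gives $\|\Delta(\theta_t)\|_F\le2DE_t$. By (\ref{basic}), (\ref{sig}) and $n\ge\omega^2N$,
\[
N\sigma_{t+1}^2\le2N+C\frac NnE_t^2\le\frac{CE_t^2}{\omega^2}\le\frac{E_{t+1}^2}{\omega}.
\]
This proves (\ref{ind}). The theorem follows from $\|\hC^{(t)}-\bC\|_F\le\|\Delta(\theta_t)\|_F\le2DE_t$.\qed

\bigskip\noindent{\bf Proof of Theorem \ref{th:init}.}
Each of the two truncations is a nearest-point projection onto a set that contains $M$, so each at most doubles the error. The second creates no new nonzero rows. It therefore suffices to prove $\|\check M-M\|_F\le\mu_0/4$.

(a) Rescale $\eta$ in the same way as $M$. Nets of the two unit spheres give $\|\cX^*\eps\|_{op}\le C\sqrt{p+d}\le\eta$ with the stated probability. We use Proposition 3.1 of Cai and Zhang (2014) with $t=2$. It states that if $M$ has rank at most $R$, the $2R$-RIP holds with $\delta<1/\sqrt2$, and $\|\cX^*\eps\|_{op}\le\eta$, then $\|\check M-M\|_F\le4\sqrt R\,\eta/(1-\sqrt2\delta)$.

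(b) This is the argument of Blumensath and Davies (2009), applied to rows. The iterate $Z^{t+1}$ keeps the $s$ largest rows of $Z^t+\cX^*(y-\cX Z^t)$. Restrict the latter matrix to the union of $S$ and the support of $Z^{t+1}$. The restriction is at least as close to $Z^{t+1}$ as to $M$. By the triangle inequality and (\ref{rip}),
\[
\|Z^{t+1}-M\|_F\le\tfrac12\|Z^t-M\|_F+2\sqrt{2s}\,\max_j\|(\cX^*\eps)_j\| .
\]
The maximum is at most $C\sqrt{d+\log p}$ with the stated probability, and iterating gives the claim.

(c) For $Z=\check M-M$, optimality and (\ref{basic}) give $(1-\delta)\|Z\|_F^2\le2\ip\eps{\cX Z}\le C|\eps|_*\|Z\|_F$.\qed

\bigskip\noindent{\bf Proof of Theorem \ref{th:region}.}
We compare the iterates with a complex least squares fit that knows $S$ and $\sigma$.

\smallskip\emph{Step 1: the oracle.}
In this step the coordinates are centered at $M$. Let $\theta(w)$ be given by Lemma \ref{lm:oracle}, and put
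\[
A_*=A(\theta(w)),\quad B_*=B(\theta(w)),\quad Z^\circ=A_*B_*^\T,\quad G^\circ=G(\theta(w),w).
\]
Consider the functions
\[
\ip W{\Delta(\theta)},\qquad
\ip{z-\cX\Delta(\theta)}{\cX\big(e_j(B(\theta)x)^\T\big)},\qquad
r^{-1}\Gamma(\Delta(\theta),z),
\]
where $\|W\|_F\le1$ and $x$ is a unit vector in $\CC^R$. The second one equals $e_j^\T G(\theta,z)B(\theta)x$. Each is polynomial in $\theta$, affine in $z$, and zero at the origin. By (\ref{basic}) and Lemma \ref{lm:geo}(a), each is bounded by $Cr$ on the set $\mathcal D$ of Lemma \ref{lm:oracle}. Thus Lemma \ref{lm:oracle}(b) applies to all of them, after division by a constant.

Let $x$ range over a $1/2$-net of the unit sphere of size at most $25^R$, and let $W$ range over the matrices $e_j(Vx)^\T$ and $e_je_l^\T$. A union bound shows that, on $\cE$ and outside an event of probability $\alpha/4$,
\begin{gather}
\max_j\|((Z^\circ-M)V)_j\|+\max_j\|(G^\circ B_*)_j\|\le C\sqrt{R+\ell},\label{rows}\\
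\|Z^\circ-M\|_{\max}\le C\sqrt{\ell+\log d},\qquad |\Gamma(Z^\circ-M,w)|\le C\sqrt{N\ell}.\label{pix}
\end{gather}
The vector $\pi_S\Psi(0,w)$ is the image of $w$ under a linear map of norm at most $\sqrt2$, and it lies in a space of dimension at most $R(s+d)$. We apply a net argument to it, together with (\ref{stab}) at $\theta=0$, and apply Bernstein's inequality to $\|\eps\|^2$. Outside a further event of probability $\alpha/4$, this gives
\begin{equation}\label{frob}
\|Z^\circ-M\|_F\le C\sqrt{R(s+d)+\ell},\qquad \big|\|\eps\|^2-n\big|\le C\sqrt{n\ell}.
\end{equation}
Since $\PP(\cE^c)\le e^{-N}\le\alpha/2$, the event $\cE$ and the bounds (\ref{rows})--(\ref{frob}) hold together with probability at least $1-\alpha$. None of them involves $M^{(0)}$. The rest of the proof is deterministic.

\smallskip\emph{Step 2: change of coordinates.}
The equations that define the oracle say that $G^\circ B_*$ vanishes on the rows in $S$ and that $G^{\circ\T}A_*=VV^\T G^{\circ\T}A_*$. As $A_*$ is supported in $S$ and $B_*^\T V=I$,
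\[
0=B_*^\T G^{\circ\T}A_*=V^\T G^{\circ\T}A_* .
\]
Hence $G^{\circ\T}A_*=0$.

From now on the coordinates are centered at $M^{(0)}$. By Lemma \ref{lm:geo}(b), $Z^\circ=\Phi(\theta^\circ)=A^\circ B^{\circ\T}$, where $A^\circ=Z^\circ V_0$ and $\|\theta^\circ\|\le2\mu_0+C\sqrt N$. Thus $A^\circ$ is supported in $S$ and $G^{\circ\T}A^\circ=0$. The matrix $Z^\circ$ has rank $R$, so $B^\circ$ and $B_*$ have the same column space. It follows that $B^\circ=B_*V^\T B^\circ$, with $\|V^\T B^\circ\|_{op}\le2$. Therefore the $Q$-component of $\Psi(\theta^\circ,w)$ vanishes, and so do the rows in $S$ of its $P$-component $-G^\circ B^\circ$.

Put $\kappa=1-\rho/\gamma>0$. We have $2\|A_j^\circ\|\ge\|Z_j^\circ\|\ge\|(Z^\circ V)_j\|$ and $\|(MV)_j\|=\|M_j\|$. For large $C_1$, (\ref{rows}) and (\ref{betamin}) therefore give
\begin{equation}\label{gap}
\max_{j\notin S}\|(G^\circ B^\circ)_j\|\le\kappa\tau,\qquad \min_{j\in S}\|A_j^\circ\|\ge\tau/\kappa .
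\end{equation}

\smallskip\emph{Step 3: contraction towards the oracle.}
Let $t_0$ be the first index with $\tau^{(t)}=\tau$, and let $t\ge t_0$. Define
\[
a_t=\|\theta_t-\theta^\circ\|,\qquad b_t=\sqrt N\,|\sigma_t-1|,\qquad
v=\theta_t-\theta^\circ-\{\Psi(\theta_t,z_t)-\Psi(\theta^\circ,w)\}.
\]
By (\ref{ind}), (\ref{frob}) and Lemma \ref{lm:geo}(a), the quantities $a_t$, $b_t$ and $\|\Delta(\theta_t)\|_F$ are at most $C\omega\sqrt N$. Also $|z_t-w|_*\le Cb_t$. With $J=S\cup S_0\cup S_t\cup S_{t+1}$, Lemma \ref{lm:geo}(c) gives $\|\pi_Jv\|\le\rho a_t+Cb_t$.

Let $v_j$ be the $j$-th row of the $P$-component of $v$. We claim that
\[
\|A_j^{(t+1)}-A_j^\circ\|\le\|v_j\|/(1-\kappa)\qquad\text{for every }j .
\]
For $j\in S$, the row to be thresholded is $A_j^\circ+v_j$. If it is kept, the error is $v_j$. If it is removed, then $\|A_j^\circ+v_j\|\le\tau\le\kappa\|A_j^\circ\|$, which gives the claim. For $j\notin S$, the row to be thresholded is $(G^\circ B^\circ)_j+v_j$. If it is removed, the error is zero. If it is kept, then $\|(G^\circ B^\circ)_j\|\le\kappa\tau<\kappa\|A_j^{(t+1)}\|$, which again gives the claim. The error vanishes outside $J$, so for some constant $C_3\ge1$,
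\[
a_{t+1}\le\gamma a_t+C_3b_t .
\]

Next, (\ref{basic}) and bilinearity give
\[
|\Gamma(\Delta(\theta_t),z_t)-\Gamma(Z^\circ-M,w)|\le C\omega\sqrt N\,(a_t+b_t).
\]
We combine this with $|\sigma_{t+1}-1|\le|\sigma_{t+1}^2-1|$, (\ref{sig}), (\ref{pix}), (\ref{frob}) and $n\ge\omega^2N$, and obtain
\[
b_{t+1}\le\frac{\sqrt N}{n}\Big\{C\sqrt{n\ell}+C\omega\sqrt N(a_t+b_t)\Big\}\le\frac C\omega\big(\sqrt\ell+a_t+b_t\big).
\]
For large $C_1$, the sum $h_t=a_t+2C_3b_t$ therefore satisfies
\[
h_{t+1}\le\frac{1+\gamma}2\,h_t+\frac{C\sqrt\ell}{\omega},\qquad h_{t_0}\le C\omega\sqrt N\le C\sqrt n .
\]
Hence $a_t\le\sqrt\ell<\tau$ for all $t\ge t_0+C\log n$. This covers the range of $t$ in the theorem.

\smallskip\emph{Step 4: conclusion.}
Nonzero rows of $A^{(t)}$ have norm greater than $\tau$. By (\ref{gap}), so do the rows of $A^\circ$ in $S$, and its other rows vanish. Since $a_t<\tau$, we get $S_t=S$. The two error bounds follow from (\ref{pix}), (\ref{frob}) and $\|\Phi(\theta_t)-Z^\circ\|_F\le2\sqrt\ell$.

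If $R=1$, then $L^2\{1-(V^\T V_0)^2\}\le\mu_0^2$ and $\|B^{(t)}-V_0\|\le C/C_1$. So the scalar $\beta_t=V^\T B^{(t)}$ is within $C/C_1$ of $\sgn(V^\T V_0)$. For $j\in S$, (\ref{rows}) and (\ref{betamin}) give
\[
|\beta_tA_j^{(t)}-LU_j|\le C\sqrt{1+\ell}\le CL|U_j|/C_1 .
\]
For large $C_1$ it follows that $\sgn(\re A^{(t)})=\sgn(V^\T V_0)\sgn(U)$.\qed

\bigskip\noindent{\bf Proof of Theorem \ref{th:lower}.}
Consider the matrices
\[
\begin{pmatrix}LI_R&E\\0&0\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}LI_R&0\\E&0\end{pmatrix},
\]
where, in the second family, $E$ has at most $s'=s-R$ nonzero rows out of $p'=p-R$. All of them belong to $\mathcal M$. By (\ref{rip}), the Kullback--Leibler divergence between two members of one family is at most $\|E-E'\|_F^2$. We use the standard forms of Assouad's lemma and Fano's inequality (Tsybakov, 2009, Chapter 2).

(a) Let the entries of $E$ be $\pm1/4$, on $s'$ fixed rows in the case of the second family. Assouad's lemma gives the lower bounds $cR(d-R)$ and $cRs'$, and hence the bound $cR(s+d)$. If $p'/s'$ is bounded by a constant, this proves (a), because $p/s\le p'/s'$. Otherwise, the sparse Varshamov--Gilbert bound provides at least $\exp\{cs'\log(p'/s')\}$ binary vectors of weight $s'$ with pairwise Hamming distances at least $s'/2$. Multiply them by a small constant times $\sqrt{\log(p'/s')}$, and use them as the only nonzero column of $E$ in the second family. Fano's inequality gives the bound $cs'\log(p'/s')\ge cs\log(ep/s)$.

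(b) In the second family take $E=\beta e_je_1^\T$ for $j\le p'$, where $\beta^2=(\log p')/8$ after scaling. These $p'$ matrices have different supports, and their pairwise divergences are at most $(\log p')/4$. By Fano's inequality the error probability is at least $1-1/4-\log2/\log p'\ge1/2$.\qed

\bigskip\noindent{\bf Proof of Theorem \ref{th:fail}.}
Take $s=d$, $p=d+1$, $n=pd$ and $a=\delta/6$. Let $u=d^{-1/2}(1,\dots,1)^\T\in\R^d$ and $\Pi=I-uu^\T$. Write $Z'$ for the first $d$ rows of $Z$, and regard the last row $Z_p$ as a vector. Define
\[
\cX Z=\big(Z'+aZ'^\T,\ \ Z_p+a\tr(\Pi Z')\,u\big)\in\R^{d\times d}\times\R^d .
\]
If $Z$ has rank at most two, then $|\tr(\Pi Z')|\le\sqrt2\|Z\|_F$. So $\cX Z$ is within $\sqrt3a\|Z\|_F$ of $(Z',Z_p)$, and the $2$-RIP holds with constant $4a\le\delta$.

Let $M'=Luu^\T$ and $M_p=0$, with $L=d^{2/3}$. Each active block has intensity $d^{1/6}$, while $\ell\asymp\log d$ and $N\asymp d\log d$. For large $d$, the assumptions of Theorem \ref{th:region} hold with $\mu_0=0$ and $\omega=C_1$.

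Take $c=c_0/2$ and work on $\cE$. By Lemmas \ref{lm:geo}(b) and \ref{lm:oracle}(a), a fixed point of the stated kind must have the coordinates $\theta(\eps)=(P,Q)$, whatever the threshold. We identify $P$ with its first $d$ entries. Since $\|\theta(\eps)\|\le C\sqrt N$, equations (\ref{basic}) and (\ref{grad}) give
\[
|\ip{\eps-\cX T\theta(\eps)}{\cX Th}|\le C\|h\|N/L\qquad\text{for all }h\in\Theta_S .
\]
So $\theta(\eps)$ is within $CN/L=o(\sqrt d)$ of the coefficient in the linear regression of $\eps$ on $\cX T$ over $\Theta_S$.

That regression is explicit. The second component of $\cX T(P,Q)$ is zero, and the first is
\[
(1+a)(u^\T P)uu^\T+(\Pi P+aQ)u^\T+u(Q+a\Pi P)^\T .
\]
Write $\eps=(\Xi,\eps_0)$, $g_1=\Pi\Xi u$ and $g_2=\Pi\Xi^\T u$. The vectors $g_1,g_2$ are independent standard Gaussian vectors in $u^\perp$, and they are independent of $\eps_0$. Up to errors of norm $o(\sqrt d)$,
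\[
\Pi P=\frac{g_1-ag_2}{1-a^2},\qquad Q=\frac{g_2-ag_1}{1-a^2}.
\]
Hence $\ip PQ=-2ad/(1-a^2)^2+o_P(d)$ and $\ip{\eps_0}Q=o_P(d)$.

The last row of $G$ is $\eps_0-a\ip PQu/L$, and $B=u+Q/L$. The inactive block therefore enters the thresholding step with the value
\[
(GB)_p=\ip{\eps_0}u+\frac{\ip{\eps_0}Q-a\ip PQ}L=\Big\{\frac{2a^2}{(1-a^2)^2}+o_P(1)\Big\}d^{1/3}.
\]
The active blocks enter with the values $A_j$. Since $\|A\|\le2L$, one of these has modulus at most $2d^{1/6}$. With probability tending to one, no threshold keeps that block and removes block $p$.\qed

\bigskip
\begin{lemma}\label{lm:geo}
There is $c_0=c_0(\delta)\in(0,1/4]$ with the following property. Suppose $\|M_0-M\|_F\le c_0L$, and let $J\supseteq S\cup S_0$ with $|J|\le\bar k$.
\begin{enumerate}
\item[(a)] If $\|\theta\|,\|\theta'\|\le c_0L$, then $\frac12\|\theta-\theta'\|\le\|\Phi(\theta)-\Phi(\theta')\|_F\le2\|\theta-\theta'\|$ and $\|B(\theta)\|_{op}\le2$.
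\item[(b)] Every complex $Z$ of rank at most $R$ with $\|Z-M_0\|_F\le c_0L$ has rank $R$. It equals $\Phi(\theta)$ for a unique $\theta$, which satisfies $A(\theta)=ZV_0$ and $\|\theta\|\le2\|Z-M_0\|_F$.
\item[(c)] If $\theta,\theta'\in\Theta_J$ and $\|\theta\|,\|\theta'\|,|z|_*\le c_0L$, then $\|\pi_J(I-\nabla_\theta\Psi(\theta,z))\pi_J\|_{op}\le\rho$, and for every $z'$,
\[
\big\|\theta-\theta'-\pi_J\{\Psi(\theta,z)-\Psi(\theta',z')\}\big\|\le\rho\|\theta-\theta'\|+C|z-z'|_* .
\]
\end{enumerate}
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lm:geo}.}
The smallest diagonal entry $L_0$ of $\Lambda_0$ is at least $3L/4$. For $h=(P,Q)$ and $h'=(P',Q')$,
\[
\Phi''[h,h']=P\Lambda_0^{-1}Q'^\T+P'\Lambda_0^{-1}Q^\T,\qquad \|\Phi''[h,h']\|_F\le\|h\|\|h'\|/L_0 .
\]
Also $\Phi'(\theta)h=Th+\Phi''[\theta,h]$. Part (a) follows because $c_0L/L_0\le1/3$.

For (b), put $A=ZV_0$ and $E=U_0^\T(Z-M_0)V_0$. Then $U_0^\T A=\Lambda_0+E$ is invertible. So $A$ has rank $R$ and its columns span the column space of $Z$. Therefore $Z=AB^\T$ with $B^\T=(\Lambda_0+E)^{-1}U_0^\T Z$, and $B^\T V_0=I$. No other factorization has $B^\T V_0=I$. The coordinates are
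\[
P=(Z-M_0)V_0,\qquad Q^\T=(I+E\Lambda_0^{-1})^{-1}U_0^\T(Z-M_0)(I-V_0V_0^\T).
\]
The bound on $\|\theta\|$ follows from $\|E\Lambda_0^{-1}\|_{op}\le1/3$.

For (c), differentiate (\ref{grad}). For $h,h'\in\Theta_J$,
\[
\ip{\nabla_\theta\Psi(\theta,z)h}{h'}=\ip{\cX\Phi'(\theta)h}{\cX\Phi'(\theta)h'}-\ip{z-\cX\Delta(\theta)}{\cX\Phi''[h,h']}.
\]
The matrices $Th$, $\Phi'(\theta)h$, $\Phi''[h,h']$ and $\Delta(\theta)$ have rank at most $2R$ and support in $J$. By (\ref{basic}), the right side differs from $\ip{\cX Th}{\cX Th'}$ by at most $Cc_0\|h\|\|h'\|$. By (\ref{rip}), the real symmetric operator $\pi_J(I-T^*\cX^*\cX T)\pi_J$ has norm at most $\delta$, and its complexification has the same norm. Choosing $c_0$ with $\delta+Cc_0\le\rho$ proves the first claim. For the second, integrate along the segment from $\theta'$ to $\theta$. It remains to note that $\|\pi_J\{\Psi(\theta',z)-\Psi(\theta',z')\}\|\le C|z-z'|_*$, by (\ref{basic}) and (\ref{grad}).\qed

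\bigskip
\begin{lemma}\label{lm:oracle}
Center the coordinates at $M$, and let $\psi=\pi_S\Psi$ on $\Theta_S$.
\begin{enumerate}
\item[(a)] For $|z|_*<4r$, the equation $\psi(\theta,z)=0$ has a unique solution $\theta(z)$ in the ball $\{\theta\in\Theta_S:\|\theta\|\le c_0L\}$. It is holomorphic in $z$ and satisfies $\|\theta(z)\|\le C_2|z|_*$ for a constant $C_2\ge1$. For every $\theta$ in the ball,
\begin{equation}\label{stab}
\|\theta-\theta(z)\|\le\|\psi(\theta,z)\|/(1-\rho).
\end{equation}
\item[(b)] Let $\mathsf F(\theta,z)=f(\theta)+\ip z{g(\theta)}$, where $f$ and $g$ are polynomial maps and $f(0)=0$. Suppose $|\mathsf F|\le r$ on $\mathcal D=\{\|\theta\|\le8C_2r,\ |z|_*\le4r\}$. Then
\[
\PP\big(\cE\cap\{|\mathsf F(\theta(w),w)|>C\sqrt u\}\big)\le e^{-u}\qquad\text{for all }u\ge1 .
\]
\end{enumerate}
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lm:oracle}.}
(a) We have $\psi(0,0)=0$, and $r/L$ is as small as we wish for large $C_1$. By Lemma \ref{lm:geo}(c), the map $\theta\mapsto\theta-\psi(\theta,z)$ is a $\rho$-contraction on the ball, and its value has norm at most $\rho\|\theta\|+C|z|_*$. So it maps the ball into itself. This gives existence, uniqueness and both inequalities. The iterates from $\theta=0$ are polynomials in $z$ that converge uniformly, so $\theta(z)$ is holomorphic.

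(b) The function $F(z)=\mathsf F(\theta(z),z)$ is holomorphic, vanishes at zero and is bounded by $r$. We verify (\ref{third}) up to a constant factor, after which Lemma \ref{lm:conc} finishes the proof.

On $\mathcal D$ we have $\|\psi\|\le Cr$. We also have $\|g\|\le2$ there, because $|\ip z{g(\theta)}|\le2r$ whenever $\|z\|\le r$. For $\|\theta\|\le4C_2r$ and $|z|_*\le4r$, Cauchy's estimates then give the operator norm bounds
\begin{equation}\label{cauchy}
\|\nabla_\theta\mathsf F\|\le C,\qquad \|\nabla_\theta^2\mathsf F\|+\|g'\|+\|\nabla_\theta^2\psi\|\le C/r .
\end{equation}

Fix $z$ with $|z|_*\le r$. Put $\theta=\theta(z)$, $H=\nabla_\theta\psi(\theta,z)$ and $v=H^{-1}\nabla_\theta\mathsf F(\theta,z)$. The operator $H$ is symmetric for $\ip\cdot\cdot$, and $\|v\|\le C$ by Lemma \ref{lm:geo}(c). Define two linear maps from $\Theta_S$ to $\CC^n$ by
\[
\mathcal Jh=\cX\Phi'(\theta)h,\qquad \mathcal Bh=r\big\{g'(\theta)h+\cX\Phi''[v,h]\big\}.
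\]
Both have operator norm at most $C$, and $\dim\Theta_S\le N$. The norms $\alpha_i$ and $\beta_i$ of their $i$-th rows therefore satisfy
\begin{equation}\label{lev}
\sum_{i=1}^n(\alpha_i^2+\beta_i^2)\le CN .
\end{equation}

Now change one coordinate of $z$. Let $x\in\CC$ satisfy $|xe_i|_*\le2r$, and put $h=\theta(z+xe_i)-\theta$. By (\ref{grad}), $\|\psi(\theta,z+xe_i)\|=|x|\alpha_i$, so (\ref{stab}) gives $\|h\|\le C|x|\alpha_i$. Since $\psi(\theta+h,z+xe_i)=0$, equation (\ref{grad}) also gives
\[
\ip{\psi(\theta+h,z)}{v}=x\big(\cX\Phi'(\theta+h)v\big)_i=x(\mathcal Jv)_i+x\big(\cX\Phi''[v,h]\big)_i .
\]
By (\ref{cauchy}), the left side equals $\ip{Hh}v+O(\|h\|^2/r)$, and $\ip{Hh}v=\ip{\nabla_\theta\mathsf F(\theta,z)}h$. Expanding $\mathsf F(\cdot,z+xe_i)$ at $\theta$, we obtain
\begin{align*}
F(z+xe_i)&=F(z)+xg_i(\theta)+\ip{\nabla_\theta\mathsf F(\theta,z)}h+x(g'(\theta)h)_i+O(\|h\|^2/r)\\
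&=F(z)+x\{g_i(\theta)+(\mathcal Jv)_i\}+\frac xr(\mathcal Bh)_i+O(\|h\|^2/r).
\end{align*}
Thus $x\mapsto F(z+xe_i)$ differs from an affine function by at most $C|x|^2(\alpha_i^2+\beta_i^2)/r$.

If $|e_i|_*=0$, this function is entire and bounded, hence constant. Otherwise let $x_i=r/|e_i|_*\ge r/\sqrt2$. Cauchy's estimate on discs of radius $x_i$ gives
\[
\sup_{|x|\le x_i}|\partial_i^3F(z+xe_i)|\le\frac{C(\alpha_i^2+\beta_i^2)}{r\,x_i}\le\frac{C(\alpha_i^2+\beta_i^2)}{r^2}.
\]
By (\ref{lev}), the sum over $i$ is at most $CN/r^2\le C$.\qed

\bigskip
\begin{lemma}\label{lm:conc}
Let $F$ be holomorphic on $\{z\in\CC^n:|z|_*<4r\}$, with $F(0)=0$ and $|F|\le r$. Suppose that
\begin{equation}\label{third}
\sum_{i=1}^n\ \sup_{x:\,|xe_i|_*\le r}|\partial_i^3F(z+xe_i)|\le1\qquad\text{whenever }|z|_*\le r .
\end{equation}
Let $\mathcal W=\{|w|_*\le r/2\}\supseteq\cE$. Then $\PP(\mathcal W\cap\{|F(w)|>C\sqrt u\})\le e^{-u}$ for all $u\ge1$.
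\end{lemma}

\noindent{\bf Proof of Lemma \ref{lm:conc}.}
It suffices to treat $\re F$, since $-\iota F$ satisfies the same assumptions.

\smallskip\emph{Step 1: concentration about a constant.}
We use the following case of Theorem 2 of Chen, Chewi and Niles-Weed (2021). If two independent samples $x,x'$ from a law on $\R^2$ satisfy $\E\exp(\|x-x'\|^2/a)\le2$, then the convolution of that law with $N(0,2aI_2)$ has log-Sobolev constant at most $48a$.

This applies to each $w_i$ with $a=C_K$. Let $\zeta\in\CC^n$ be independent of $w$ and have independent $N(0,2aI_2)$ coordinates. By tensorization and Herbst's argument, every $1$-Lipschitz function $\phi:\CC^n\to\R$ satisfies
\[
\E e^{t\{\phi(w+\zeta)-\mu\}}\le e^{C_Kt^2}\quad\text{for all }t\in\R,\qquad \mu=\E\phi(w+\zeta).
\]

By Cauchy's estimate, $F$ is $1$-Lipschitz for the Euclidean norm on the convex set $\{|z|_*\le r\}$. Let $\phi$ be a $1$-Lipschitz extension of $\re F$ from this set. The event $\mathcal Z=\{|\zeta|_*\le r/2\}$ has probability at least $1/2$ by (\ref{mom}). Given $\mathcal Z$, the law of $\zeta$ is invariant under multiplication by $e^{\iota\vartheta}$. The mean value property therefore gives
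\[
\re F(w)=\E\{\phi(w+\zeta)\mid w,\mathcal Z\}\qquad\text{on }\mathcal W .
\]
By Jensen's inequality,
\begin{equation}\label{mgf}
\E\big[e^{t\{\re F(w)-\mu\}}1_{\mathcal W}\big]\le2e^{C_Kt^2}\qquad\text{for all }t\in\R .
\end{equation}
It remains to prove $|\mu|\le C$.

\smallskip\emph{Step 2: the mean of each homogeneous term.}
Expand $F=\sum_{m\ge1}F_m$ into homogeneous polynomials, where
\[
F_m(z)=\frac1{2\pi}\int_0^{2\pi}F(e^{\iota\vartheta}z)e^{-\iota m\vartheta}\,d\vartheta .
\]
This formula and homogeneity give $|F_m(z)|\le r(|z|_*/r)^m$ for all $z$. In the same way, (\ref{third}) gives, for $m\ge3$ and every positive $Y\ge|z|_*$,
\begin{equation}\label{thirdm}
\sum_i\ \sup_{|xe_i|_*\le Y}|\partial_i^3F_m(z+xe_i)|\le(Y/r)^{m-3}.
\end{equation}
Since $\E w_i=\E w_iw_j=0$ for all $i$ and $j$, we have $\E F_1(w)=\E F_2(w)=0$. Let $3\le m\le N$, and put
\[
Y=\sqrt N+|w|_*+\max_i|w_ie_i|_*,\qquad T_i=\sup_{|xe_i|_*\le Y}|\partial_i^3F_m(w+xe_i)| .
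\]
For independent uniform signs $\chi_j$, we have $w_ie_i=\E_\chi[\chi_i(\chi_jw_j)_{j\le n}]$. Hence $\max_i|w_ie_i|_*\le\E_\chi|(\chi_jw_j)_{j\le n}|_*$, and (\ref{mom}) gives $(\E Y^q)^{1/q}\le C_K\sqrt N$ for $1\le q\le2N$.

Let $w'$ be an independent copy of $w$. By Euler's identity,
\[
m\,\E F_m(w)=\sum_i\E\big[w_i'\,\partial_iF_m(w-w_ie_i+w_i'e_i)\big].
\]
Expand $\partial_iF_m$ to first order in $w_i'$ about zero. The constant and linear terms contribute nothing, because $\E w_i'=\E w_i'^2=0$. Thus
\[
|\E F_m(w)|\le\sum_i\E\Big[|w_i'|^3\sup_{0\le t\le1}\big|\partial_i^3F_m\big(w+(tw_i'-w_i)e_i\big)\big|\Big].
\]
Here $|(tw_i'-w_i)e_i|_*\le\kappa_iY$, where $\kappa_i=1+2|w_i'|/\sqrt N$. When a disc is enlarged by a factor $\kappa_i\ge1$, the maximum modulus of a polynomial of degree at most $m-3$ grows by a factor of at most $\kappa_i^{m-3}$. So the supremum is at most $\kappa_i^{m-3}T_i$.

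The variable $T_i$ is independent of $w_i'$. Moreover $\E|w_i'|^3\kappa_i^{m-3}\le C_K^m$, because $w_i'$ is sub-Gaussian and $m\le N$. By (\ref{thirdm}),
\[
|\E F_m(w)|\le C_K^m\,\E(Y/r)^{m-3}\le C_K(C_K/C_0)^{m-3}.
\]
For large $C_0$, the polynomial $\bar F=\sum_{m\le N}F_m$ therefore satisfies $|\E\bar F(w)|\le C$.

\smallskip\emph{Step 3: truncation.}
For large $C_0$, (\ref{mom}) gives $\PP(\mathcal W^c)\le e^{-N}$ and
\[
(\E|\bar F(w)|^2)^{1/2}\le r\sum_{1\le m\le N}(C_K/C_0)^m\le r .
\]
On $\mathcal W$ we have $|F(w)-\bar F(w)|\le2^{1-N}r$. Consequently
\[
|\E[F(w)1_{\mathcal W}]|\le C+re^{-N/2}+2^{1-N}r\le C .
\]
By (\ref{mgf}), $\E[|\re F(w)-\mu|1_{\mathcal W}]\le C$. Since $\PP(\mathcal W)\ge1/2$, we conclude that $|\mu|\le C$. Chernoff's bound applied to (\ref{mgf}) completes the proof.\qed

\end{document}
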